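# Overlap Is Enough: Path Fragments on Subdivided Graphs Reach Every Level of the WL Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragment-biased Graph Neural Networks (GNNs) rest on the expectation that simple building blocks, connected in a higher-level graph, suffice to recognize complex structure. We prove a strong form of this expectation for the higher-level graph test HLG-WL, run on the subdivided graph, in which every bond is a node. As fragments we take all induced disjoint unions of paths with at most $K$ nodes, each labeled by a single bit. With $K=O(k\log k)$, this test is at least as powerful as $k$-WL on all graphs, and the size is optimal up to a logarithmic factor. Without a size bound, the test decides graph isomorphism. In contrast, if the edges between fragments are removed, taking all copies of a finite vocabulary never reaches 3-WL. A local version of the test subsumes every vocabulary of connected fragments up to a given size. For fixed fragment size and bounded degree, it runs on a graph of linear size.

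## 1. Introduction

There are two common ways to make message passing more expressive. Higher-order GNNs keep a state for each ordered tuple of nodes and follow the Weisfeiler & Leman (WL) hierarchy. Fragment-biased GNNs keep a state for each occurrence of a substructure from a vocabulary.

Wollschläger et al. (2024) organize the second family into three tests. Fragments enter as node features (NF-WL), as additional nodes (FR-WL), or as additional nodes that are joined whenever they overlap (HLG-WL). They show that each step adds power when triangles are fragments. They also observe that a higher-level graph of rings and paths learns to count substructures outside its vocabulary.

This leaves open how far basic building blocks can go. Their fragmentation that surpasses every $k$-WL uses the entire input as a fragment, labeled by its isomorphism class. With small fragments there is an evident obstacle. The $k$-WL test knows the order within a tuple and which position is being replaced. A fragment is an unordered set, and an edge between two fragments says only that they meet somewhere.

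We show that this is enough once bonds are nodes. Our contributions are:

- We prove that HLG-WL on the subdivided graph, with all disjoint unions of paths on $O(k\log k)$ nodes, is at least as powerful as $k$-WL. The result holds for all graphs and needs no isomorphism types of fragments.
- We deduce that the same vocabulary without a size bound gives a complete isomorphism test.
- We show that a recovered vocabulary needs fragments of size $\Omega(k)$ and needs the edges between fragments. For our vocabulary, the subdivision is also necessary.
- We give one local fragmentation that subsumes all vocabularies of connected graphs up to a fixed size, and has linear size on bounded-degree graphs.

## 2. Background

**Notation.** Graphs are finite, simple and undirected, and may have node features. A *partial isomorphism* is an isomorphism between induced subgraphs that preserves features. A *linear forest* is a disjoint union of paths, where a single node counts as a path. We write $S+x$, $S-x$ and $S\triangle x$ for adding, removing and toggling an element.

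**Expressiveness.** A test is *at least as powerful* as another if it distinguishes every pair of graphs that the other distinguishes. It is *complete* if it distinguishes all non-isomorphic pairs.

**Weisfeiler & Leman.** WL denotes color refinement. We index the hierarchy so that 2-WL is equivalent to WL. A *$k$-strategy* for graphs $G,H$ is a nonempty set $\mathcal W$ of partial isomorphisms from $G$ to $H$, with domains of size at most $k$, such that:

1. $\mathcal W$ is closed under restriction.
2. If $p\in\mathcal W$ has a domain of size less than $k$, there is a bijection $\pi:V(G)\to V(H)$ with $p\cup\{v\mapsto\pi v\}\in\mathcal W$ for all $v$.

For $k\ge2$, a $k$-strategy exists if and only if $k$-WL does not distinguish $G$ and $H$ (Cai et al., 1992; Hella, 1996; see Grohe, 2021, for the indexing). The hierarchy is strict for $k\geq2$, and no level is complete, even on bipartite graphs (Cai et al., 1992).

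**Fragmentations.** A fragmentation scheme assigns to each graph a family of nonempty labeled node sets, the *fragments*, in a way that commutes with isomorphisms. We say that a vocabulary of graphs is *recovered* if the fragments are exactly the node sets that induce a member of it, each labeled by its isomorphism type.

The three tests of Wollschläger et al. (2024) run WL on an augmented graph:

- NF-WL appends to each node the multiset of labels of the fragments containing it.
- FR-WL adds a labeled node for each fragment and joins it to the members of the fragment.
- HLG-WL also joins any two fragments that intersect. These edges have no labels.

Fragment labels are distinct from node features.

## 3. Related work

**Fragment-biased GNNs.** Barceló et al. (2021) show that homomorphism counts of finitely many patterns, used as node features, never match 3-WL. Theorem 4.6 is the analogue for fragment nodes. Bouritsas et al. (2023) and Cotta et al. (2021) obtain universality from all subgraphs on $n-1$ nodes, assuming the reconstruction conjecture. Thiede et al. (2021) avoid the conjecture by passing higher-order features between these subgraphs. Corollary 4.5 needs neither the conjecture nor positions within fragments.

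**Higher-order GNNs on sets.** Morris et al. (2019) and Zhao et al. (2022) replace tuples by sets of vertices, labeled by their isomorphism types and linked by single-vertex changes. Zhao et al. bound their tests from above by $k$-WL and conjecture that nothing is lost. We prove a simulation of $k$-WL by unordered sets, at a logarithmic overhead and without type labels. Our sets contain edges as well as vertices, so we do not settle their conjecture.

**Graph transformations.** WL simulates $k$-WL on a graph of ordered tuples whose edges record positions (Jogl et al., 2023). Yang (2026) shows that 3-WL separates any two non-isomorphic graphs at some depth of iterated line graph transformation. We use one subdivision and plain WL on the overlap graph. To our knowledge, unlabeled overlaps were not previously known to capture the WL hierarchy.

**Techniques.** Lemma A.1 uses Möbius inversion (Rota, 1964), and its last part is a form of the covering lemma of Kocay (1981). Lemma A.6 uses the familiar fact that depth-first search is shallow in graphs without long paths (Nešetřil & Ossona de Mendez, 2012).

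## 4. Fragments Climb the Weisfeiler & Leman Hierarchy

We first let fragments contain bonds.

**Definition 4.1.** The *subdivision* $\mathrm{SD}(G)$ has node set $V(G)\sqcup E(G)$ and an edge $\{v,e\}$ whenever $v\in e$. Its nodes are called *atoms* and *bonds*. Atoms keep their features, and all bonds receive one new feature. The *support* of a set of atoms and bonds consists of its atoms and the endpoints of its bonds.

**Definition 4.2.** For $K\in\mathbb N\cup\{\infty\}$, the scheme $\mathcal L_K$ takes all nonempty sets of at most $K$ nodes of $\mathrm{SD}(G)$ that induce a linear forest. A fragment has label 1 if it consists of two adjacent nodes, and label 0 otherwise.

A scheme on subdivisions is *$K$-admissible* if it contains all fragments of $\mathcal L_K$, is closed under nonempty subsets, and has labels that determine this bit.

Examples are $\mathcal L_K$ itself, the recovered vocabulary of linear forests on at most $K$ nodes, and the family of all sets of at most $K$ nodes with the one-bit label. Our main result applies to all of them. Proofs are in Appendix A.

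**Theorem 4.3.** *Let $k\ge2$ and*
$$K(k)=8(2k+3)\bigl(\lceil\log_2k\rceil+3\bigr).$$
*For every $K(k)$-admissible scheme, HLG-WL on the subdivision is at least as powerful as $k$-WL on the original graph.*

The proof has three steps.

1. Because the scheme is closed under subsets, WL can recover containment between fragments from overlap alone.
2. The bonds of a path, together with some of its atoms, spell a binary word. Words of length $O(\log k)$ serve as names, so an unordered fragment can hold an ordered tuple.
3. A vertex may have no room for a name, because all long paths from it are blocked by other names. Its surroundings are then shallow and can be determined up to isomorphism. When an old name is erased and room appears, the vertex receives its own name before any information is lost.

The size bound is close to optimal.

**Theorem 4.4.** *If a vocabulary of graphs on at most $K$ nodes is recovered in the subdivision, then $4K$-WL is at least as powerful as the resulting HLG-WL test. Hence matching $k$-WL in this way requires $K\ge k/4$.*

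Finite fragment vocabularies and finite WL dimensions thus form interleaved hierarchies. In particular, results on the WL dimension carry over to fragments.

**Corollary 4.5.** *HLG-WL on the subdivision with $\mathcal L_\infty$ is complete. With $\mathcal L_{440}$ it is complete on planar graphs. For every class that excludes a minor, it is complete on that class with $\mathcal L_K$ for some finite $K$.*

The edges between fragments are essential. Without them, no finite vocabulary reaches the first level above WL.

**Theorem 4.6.** *For every finite vocabulary, recovered in the graph or in its subdivision, there are two graphs that 3-WL distinguishes but NF-WL and FR-WL do not.*

For a vocabulary of simple shapes, the subdivision is essential too.

**Theorem 4.7.** *HLG-WL on the original graph is not complete when the vocabulary of all forests and all cycles is recovered.*

## 5. One Fragmentation for Molecules

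The scheme $\mathcal L_K$ includes fragments whose pieces lie far apart, so it is not of linear size. To replace a vocabulary of connected substructures, such fragments are unnecessary. Let $\mathcal L_K^{\mathrm{loc}}$ consist of the fragments of $\mathcal L_K$ whose support has diameter at most $K$ in $G$.

**Theorem 5.1.** *Let $s\ge2$ and $K=K(2s)$. HLG-WL on the subdivision with $\mathcal L_K^{\mathrm{loc}}$ is at least as powerful as HLG-WL on the original graph with any recovered vocabulary of connected graphs on at most $s$ nodes. In particular, it determines the number of induced copies of every such graph.*

*For fixed $s$ and fixed maximum degree, its augmented graph has $O(|V(G)|)$ nodes and edges.*

Thus rings, fused ring systems and functional groups up to a given size can all be inferred from path fragments. Wollschläger et al. (2024) show that their FragNet architecture matches HLG-WL when its aggregators are injective and it has enough layers. Under these conditions, Theorems 4.3 and 5.1 also hold for FragNet with our fragmentations.

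## 6. Limitations

Our results concern expressiveness, and the constants are far too large for direct use, including those in Theorem 5.1. Our fragments may be disconnected and overlap heavily. The theorems therefore do not apply to the sparse rings-and-paths fragmentation used in FragNet. The scheme $\mathcal L_\infty$ has exponential size. We leave open whether $K=O(k)$ suffices, and whether the subdivision can be avoided when the vocabulary contains all graphs up to a given size.

## 7. Conclusion

On subdivided graphs, fragment-biased and higher-order tests form the same hierarchy up to a logarithmic factor in the order. Disjoint unions of paths are a sufficient vocabulary, and one bit is a sufficient label. The power comes from the overlaps between fragments. A natural next question is how few overlapping fragments retain it.

## A. Proofs

In Sections A.1–A.5, fix $k\ge2$ and put
$$r=\lceil\log_2k\rceil+1,\qquad L=2r+4,\qquad \ell=2L,\qquad K=K(k)=(4k+6)\ell .$$
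Fix a $K$-admissible scheme and two graphs $G,H$ that the resulting test does not distinguish. We construct a $k$-strategy for them.

Let $c$ be the stable WL coloring of the disjoint union of the two augmented graphs. Let $\mathcal F$ be the set of fragments of both graphs. A quantity attached to fragments is *determined* if it depends only on their color.

### A.1 From overlap to containment

**Lemma A.1.** *The color of a fragment $f$ determines:*

- *(a) the multiset of colors of its nonempty subsets;*
- *(b) the multiset of colors of its supersets in $\mathcal F$;*
- *(c) the multiset of pairs $(c(g),c(f\setminus g))$ over all $\emptyset\ne g\subsetneq f$.*

*Proof.* Let $\mathcal A\subseteq\mathbb R^{\mathcal F}$ be the space of determined functions. The size of a fragment is its number of non-fragment neighbors, so it is determined. Hence the diagonal projection $P_j$ onto fragments of size $j$ preserves $\mathcal A$. By stability, so does the matrix $M(f,g)=\mathbf 1[f\cap g\ne\emptyset]$. These matrices are symmetric, so the algebra $\mathcal B$ that they generate is closed under transposition.

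Let $Z_j(f,h)=\mathbf 1[h\subseteq f,\ |h|=j]$. Since $\mathcal F$ is closed under nonempty subsets, $(Z_jZ_j^\top)(f,g)=\binom{|f\cap g|}{j}$. Therefore
$$M=\sum_{j\ge1}(-1)^{j+1}Z_jZ_j^\top .$$
We have $Z_i^\top P_j=0$ for $i>j$, and $Z_jZ_j^\top P_j=Z_j$. It follows that
$$(-1)^{j+1}Z_j=\Bigl(M-\sum_{i<j}(-1)^{i+1}Z_iZ_i^\top\Bigr)P_j .$$
By induction, every $Z_j$ lies in $\mathcal B$. So the containment matrix $Z=\sum_jZ_j$ and its transpose preserve $\mathcal A$. Applying them to indicators of colors gives (a) and (b).

The matrix $Z$ is unitriangular, so $Z\mathcal A=\mathcal A$. For $a,b\in\mathcal A$, the function $u(f)=\sum_{g\cup h=f}a(g)b(h)$ satisfies $Zu=(Za)(Zb)$, with the pointwise product. Hence $u\in\mathcal A$. Taking indicators of two colors whose sizes sum to $|f|$ gives (c). ∎

We give the empty sets of $G$ and $H$ one common new color. Part (b) holds for them because the two color histograms agree.

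The color of a singleton determines the feature of its node. The color of a pair determines whether it is an incident atom and bond. It also determines whether the pair consists of two adjacent atoms, or of two bonds with a common endpoint. Indeed, these are exactly the pairs of nodes of the same kind that extend to a three-element fragment containing two incident pairs.

By (a), the number of pairs of each of these kinds in any fragment is determined.

### A.2 Reading words

Let $v_1\dots v_t$ be a path in $G$ or $H$, not necessarily induced. Let $w\in\{0,1\}^t$, with $w=1$ if $t=1$. The corresponding *chain* is
$$\{v_iv_{i+1}:1\le i<t\}\ \cup\ \{v_i:w_i=1\}.$$
We call $w$ its *word*, and call $v_i$ *marked* if $w_i=1$. The word is defined up to reversal.

A *system* $S$ is a union of chains on disjoint paths. Its support is denoted by $V(S)$, and its *shape* is the multiset of its words up to reversal. A nonempty system with $|V(S)|\le K/2$ is a fragment. All systems used below satisfy this bound, as we verify in Lemma A.8.

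**Lemma A.2.** *Whether a fragment is a system is determined, and so is the shape of a system.*

*Proof.* Say that two elements *touch* if they are an incident atom and bond, or two bonds with a common endpoint. The number $\tau(f)$ of touching pairs in $f$ is determined.

A set is a system exactly when its bonds form a linear forest in the original graph. Equivalently, the touching relation on its bonds has no cycle. This holds exactly when $\tau(B)<|B|$ for every nonempty set $B$ of its bonds, which is determined.

The chains of a system $S$ are its components under touching. A subset $g$ is a union of components exactly when $\tau(g)+\tau(S\setminus g)=\tau(S)$. By Lemma A.1(c), being a single chain is determined, and so is the multiset of colors of the chains of $S$.

It remains to read the word of one chain. Its number $t-1$ of bonds is determined, and we may assume $t\geq2$. Let $B$ be its set of bonds, and put $x_i=i-(t+1)/2$.

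For a marked $v_i$, consider the chains in $B+v_i$ that contain $v_i$ and at most one incident pair. Their maximum number of bonds is $(t-1)/2+|x_i|$. So $c(B+v_i)$ determines $|x_i|$.

For marked $v_i,v_j$, the minimum number of bonds in a chain in $B+v_i+v_j$ containing both atoms is $|x_i-x_j|$. So $c(B+v_i+v_j)$ determines this number, along with the unordered pair of values $|x_i|,|x_j|$.

Thus for each $d\geq0$ we know how many marks have $|x_i|=d$. For any two positive values of $d$ with exactly one mark each, we know whether these marks lie on the same side of the center. This determines the word up to reversal. ∎

A system is *rigid* if its words are pairwise different up to reversal and none of length at least two is a palindrome. For rigid systems $S,S'$ of the same shape, there is a unique bijection $\alpha:V(S)\to V(S')$ that carries $S$ to $S'$. We call it their *alignment*.

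**Lemma A.3.** *Let $S,S'$ be rigid systems of the same color, with alignment $\alpha$.*

- *(a) For every $x\in V(S)$, we have $c(S\triangle x)=c(S'\triangle\alpha x)$.*
- *(b) Let $x\in S$, and suppose that removing any other element of its chain gives a shape different from that of $S-x$. Then $x$ is the only element of $S$ whose removal gives this shape, and $c(S-x)=c(S'-\alpha x)$.*

*Proof.* If we toggle a mark of a chain or remove one of its elements, its old word disappears from the shape. This is because the resulting pieces have a different number of elements, and the other chains have different words. A change to another chain leaves this word in place. So changes to different chains give different shapes. Together with Lemmas A.1(a) and A.2, this proves (b).

For (a), Lemma A.1 gives an atom $y'$ with $c(S'\triangle y')=c(S\triangle x)$. Comparing the sizes of the supports shows that $y'=\alpha y$ for some $y\in V(S)$. Then $S\triangle x$ and $S\triangle y$ have the same shape, so $x$ and $y$ lie on the same chain.

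Let $w$ be its word, of length $t$, and suppose that $x,y$ have positions $i\ne j$. The two toggled words differ, so each is the reversal of the other. Hence $w$ differs from its reversal exactly at the positions $\{t+1-i\}\triangle\{j\}$. This set is nonempty, invariant under reflection, and avoids the center. That forces $j=i$, a contradiction. ∎

**Lemma A.4.** *In the setting of Lemma A.3, $\alpha$ preserves features, and*
$$|N(x)\cap V(S)|=|N(\alpha x)\cap V(S')|\qquad\text{for all }x\in V(S),$$
*where neighborhoods are taken in the original graphs.*

*Proof.* The feature of $x$ is the difference between the feature multisets of $S$ and $S\triangle x$. So Lemma A.3(a) shows that it is preserved.

For a system $T$, let $m(T)$ be the number of adjacent pairs of marked atoms. Put
$$q(T)=\sum_{a\text{ marked}}|N(a)\cap V(T)|=2m(T)+\sum_{y\in V(T)\setminus T}\bigl(m(T+y)-m(T)\bigr).$$
The sets $T+y$ in the last sum are the extensions by one atom that do not enlarge the support. Hence $q$ is determined.

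Unless $x$ is a one-vertex chain, we have $|N(x)\cap V(S)|=|q(S\triangle x)-q(S)|$, and Lemma A.3(a) applies. There is at most one one-vertex chain. Its value follows from the others, because the sum over all $x\in V(S)$ is the determined number $2m(S\cup V(S))$. ∎

### A.3 Configurations and moves

A *codeword* is a word $11b00$, where $b\in\{0,1\}^{2r}$ has exactly $r$ ones. Codewords have length $L$, and there are $\binom{2r}{r}\ge2^r\ge2k$ of them.

A *marker* is a chain whose word is a codeword followed by zero or more zeros. A *probe* is a chain whose word is a single 1 followed by zero or more zeros. We orient both kinds as written and call the last vertex the *tip*.

A *configuration* is a system consisting of markers with distinct codewords and at most one probe. It may be empty. Every configuration is rigid. We use five moves on a configuration $S$.

- **Start.** If there is no probe, add an atom $v\notin V(S)$ as a new probe.
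- **Grow.** For a tip $z$ and a neighbor $v\notin V(S)$ of $z$, add the bond $zv$.
- **Retract.** Remove the last bond of the probe. If the probe has only one vertex, remove the probe.
- **Release.** If there is no probe, turn a marker into a probe by removing all its marks except the first.
- **Split.** Turn the last $t\ge L$ vertices of the probe into a marker with an unused codeword, oriented in the opposite direction. The earlier vertices, if any, remain the probe.

For a start move, or a grow move at a fixed tip, we call the possible vertices $v$ *candidates* and write $S_v$ for the result.

Configurations $S$ in $G$ and $S'$ in $H$ are *matched* if they have the same color and their alignment is a partial isomorphism.

**Lemma A.5.** *Let $S,S'$ be matched, with alignment $\alpha$.*

- *(a) Performing corresponding retract, release or split moves gives a matched pair whose alignment is a restriction of $\alpha$.*
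- *(b) Let $D,D'$ be the candidate sets of corresponding start or grow moves. The multisets $\{\!\{c(S_v):v\in D\}\!\}$ and $\{\!\{c(S'_{v'}):v'\in D'\}\!\}$ are equal. Whenever $c(S_v)=c(S'_{v'})$, this pair is matched, with alignment $\alpha\cup\{v\mapsto v'\}$.*

*Proof.* The element added by a start or grow move is the only element of its chain whose removal shrinks the support. Here we use that the first vertex of the chain is marked. So Lemma A.3(b) applies to this element, which handles retraction.

It also shows that the one-element extensions of $S$ with the shape prescribed by the move are exactly the sets $S_v$. The same holds for $S'$. Lemmas A.1(b) and A.2 now give the equality of multisets in (b).

Suppose that $c(S_v)=c(S'_{v'})$. By Lemma A.4, $v$ and $v'$ have the same feature. A vertex $x\in V(S)$ is adjacent to $v$ exactly when $|N(x)\cap V(S_v)|>|N(x)\cap V(S)|$. Lemma A.4 shows that both numbers are preserved, so the new pair is matched.

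For a release, remove the marks one at a time. Each resulting word begins with 1, ends with 0, and has fewer ones than a codeword. All intermediate systems are therefore rigid, and Lemma A.3(a) applies at each step.

For a split, let the probe be $v_1\dots v_m$. Add the marks of the new codeword one at a time, marking $v_m$ last. Since codewords end in $00$, the vertices $v_1,v_2$ are unaffected. Each intermediate word begins with $10$ and ends with $0$ or $11$, so it is not a palindrome. It is not a marker word either, since those begin with $11$ in one direction and $00$ in the other. Thus Lemma A.3(a) applies at each step.

If $t=m$, finish by unmarking $v_1$. If $t<m$, finish by removing the bond $v_{m-t}v_{m-t+1}$. Lemma A.3(b) applies to this bond. Indeed, when any bond of this chain is removed, the piece containing $v_1$ has the word $1$ or a word beginning with $10$. So the new marker must be the other piece, and its length $t$ identifies the bond. ∎

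### A.4 Components without long paths

A *free component* of a configuration $S$ is a component of $G-V(S)$, and likewise in $H$. It is *shallow* if it contains no path on $2\ell$ vertices.

For a matched pair, identify $V(S)$ with $V(S')$ through $\alpha$. An *$\alpha$-isomorphism* between two free components is an isomorphism that also preserves adjacency to each vertex of this common set. An *$\alpha$-class* is a class of free components, in either graph, under $\alpha$-isomorphism.

**Lemma A.6.** *Let $S,S'$ be matched, with $|V(S)|+2\ell\le K/2$.*

- *(a) Suppose that a start or grow move gives a matched pair $S_v,S'_{v'}$, and that the free component of $S$ containing $v$ is shallow. Then there is an $\alpha$-isomorphism from it to the free component of $S'$ containing $v'$ that maps $v$ to $v'$.*
- *(b) Suppose that all free components adjacent to a tip $z$ are shallow. Then each $\alpha$-class contains as many components adjacent to $z$ in $G$ as components adjacent to $\alpha z$ in $H$.*

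*Proof.* Let (a)$_d$ be statement (a) under the assumption that all paths from $v$ in $G-V(S)$ have at most $d$ vertices. Let (b)$_d$ be statement (b) under this assumption for every neighbor $v\notin V(S)$ of $z$. In both, we require only $|V(S)|+d+1\le K/2$. We prove them by induction and then take $d=2\ell-1$. Statement (a)$_0$ is vacuous.

Assume (a)$_d$. Lemma A.5(b) then gives a bijection between the neighbors of $z$ outside $V(S)$ and those of $\alpha z$ outside $V(S')$ that preserves the $\alpha$-class of the surrounding component. All components in one class contain the same number of these neighbors. Dividing by this number, when it is positive, gives (b)$_d$.

Assume (b)$_d$, and let $v$ be as in (a)$_{d+1}$. Its component consists of $v$ and the free components of $S_v$ adjacent to $v$. The same holds for $v'$. Apply (b)$_d$ to $S_v,S'_{v'}$ at the tip $v$, and pair these components within their classes. There are no edges between different components. So the resulting isomorphisms, together with $v\mapsto v'$, prove (a)$_{d+1}$. ∎

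### A.5 Simulating ordered tuples

A vertex $u\notin V(S)$ is *confined* by $S$ if no path on $\ell$ vertices in $G-V(S)$ starts at $u$. Its free component is then shallow. Otherwise we could walk from $u$ to a path on $2\ell$ vertices and follow the longer side of that path.

We say that $S$ *covers* a vertex set $U$ if each vertex of $U$ lies in $V(S)$ or is confined. Let $A(S,U)$ be the union of $V(S)$ and the free components meeting $U$.

Let $p$ be a partial map from $G$ to $H$ with domain $U$. A matched pair $S,S'$ *carries* $p$ if $S$ covers $U$ and there is an isomorphism
$$\beta:G[A(S,U)]\to H[A(S',p(U))]$$
that extends both $\alpha$ and $p$.

In this case $p$ is a partial isomorphism. The same pair carries every restriction of $p$, and every map $p\cup\{v\mapsto\alpha v\}$ with $v\in V(S)$.

**Lemma A.7.** *Let $S,S'$ carry $p$, with $|V(S)|+2\ell\le K/2$.*

- *(a) After corresponding release or split moves, the pair still carries $p$.*
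- *(b) For corresponding start or grow moves, there is a bijection $\pi:D\to D'$ between the candidates such that every pair $S_v,S'_{\pi v}$ carries $p$.*
- *(c) If retraction gives $T,T'$ and $T$ covers $U$, then $T,T'$ carry $p$.*

*Proof.* Write $A=A(S,U)$ and $A'=A(S',p(U))$. Part (a) holds because the supports and the alignment do not change.

For (b), first let $v\in D\cap A$. Its free component $C$ is shallow. Choose $v'\in D'$ with $c(S_v)=c(S'_{v'})$. Lemma A.6(a) gives an $\alpha$-isomorphism $\gamma:C\to C'$ with $\gamma v=v'$.

The map $\beta\gamma^{-1}:C'\to\beta(C)$ extends to an automorphism of $H$ that fixes $V(S')$ pointwise. To extend it, use its inverse on $\beta(C)$ if the two components differ, and use the identity elsewhere. Automorphisms preserve colors, so
$$c(S'_{\beta v})=c(S'_{v'})=c(S_v).$$

Thus $\beta$ is a bijection from $D\cap A$ to $D'\cap A'$ that preserves the colors of the resulting configurations. By Lemma A.5(b), it extends to such a bijection $\pi:D\to D'$, and all resulting pairs are matched.

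Each $S_v$ still covers $U$. If $v\in A$, a restriction of $\beta$ shows that the new pair carries $p$. If $v\notin A$, then $\pi v\notin A'$. These vertices have no neighbors in $A\setminus V(S)$ and $A'\setminus V(S')$, respectively. So $\beta\cup\{v\mapsto\pi v\}$ is the required isomorphism.

For (c), let $z$ be the removed tip. Let $C$ and $C'$ be the free components of $T$ and $T'$ containing $z$ and $\alpha z$. The component $C$ meets $U$ exactly when $z\in U$ or $z$ has a neighbor in $A\setminus V(S)$. Through $\beta$, this is equivalent to $C'$ meeting $p(U)$.

If $C$ misses $U$, restrict $\beta$ to $A-z$. Otherwise $C$ is shallow, since $T$ covers $U$. Lemma A.6(b) then applies to $S,S'$ at $z$. Among the free components adjacent to $z$ and to $\alpha z$, the map $\beta$ already pairs those in $A$ with those in $A'$, within their $\alpha$-classes. The remaining ones can therefore be paired too. This extends $\beta$ to an isomorphism from $A\cup C=A(T,U)$ to $A'\cup C'=A(T',p(U))$. ∎

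A pair carrying $p$ is *clean* if it has no probe and every marker of $S$ has at most $\ell$ vertices and meets $U$. A clean pair has at most $|U|$ markers. The next lemma discards names that are no longer needed.

**Lemma A.8.** *Let $|U|\le k$. Suppose that $p$ is carried by a pair with at most $k$ markers, in which every chain has at most $\ell$ vertices. Then $p$ is carried by a clean pair.*

*Proof.* Repeat the following step until the pair is clean. If there is no probe, release a marker that misses $U$. Let $S$ be the current configuration, $z$ the tip of its probe, and $T$ its retraction.

If $T$ covers $U$, retract.

Otherwise, some $u\in U$ starts a path $Q$ on $\ell$ vertices in $G-V(T)$. Since $S$ covers $U$, this path contains $z$. View $Q$ as two subpaths that both start at $z$. The longer one has $t\ge L$ vertices. Now perform three operations:

1. Grow the probe along the longer subpath.
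2. Split off the last $t$ vertices. This gives a marker with tip $z$.
3. Grow this marker along the other subpath.

The result is $T$ together with a new marker on $Q$. By Lemma A.7, in both cases the moves can be answered in $H$ so that the pair still carries $p$.

Each step reduces by one the number of vertices that lie on the probe or on markers missing $U$. So the process ends with a clean pair.

It remains to check the resources. Every new marker meets $U$ and is never released. Markers are disjoint, so at most $k$ are created. Before each split there are thus at most $2k-1$ markers, and a codeword is available.

The initial support has at most $(k+1)\ell$ vertices, and each new marker adds at most $\ell$. Hence throughout the process
$$|V(S)|+2\ell\le(2k+3)\ell=K/2,$$
as the preceding lemmas require. ∎

**Proof of Theorem 4.3.** Let $\mathcal W$ consist of the maps with at most $k$ vertices in their domain that are carried by a clean pair. These maps are partial isomorphisms. The empty map is carried by the empty configurations. Lemma A.8 shows that $\mathcal W$ is closed under restriction.

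Let $p\in\mathcal W$ have fewer than $k$ vertices in its domain, and let $S,S'$ be a clean pair carrying it. Combine $\alpha$ with the bijection from Lemma A.7(b) for the start move. This gives a bijection $\pi:V(G)\to V(H)$.

For each $v$, the map $p\cup\{v\mapsto\pi v\}$ is carried by $S,S'$ if $v\in V(S)$, and by $S_v,S'_{\pi v}$ otherwise. By Lemma A.8, it belongs to $\mathcal W$. Thus $\mathcal W$ is a $k$-strategy. ∎

**Proof of Corollary 4.5.** The scheme $\mathcal L_\infty$ is $K(k)$-admissible for every $k$, and a $k$-strategy with $k>|V(G)|$ contains an isomorphism.

In our indexing, 4-WL is complete on planar graphs (Kiefer et al., 2019), and $K(4)=440$. On every class excluding a minor, some fixed $k$-WL is complete (Grohe, 2017). ∎

### A.6 Upper bounds and separations

A *connected $k$-strategy* is a set $\mathcal W$ of partial isomorphisms whose domains induce connected graphs on $1$ to $k$ vertices, such that:

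1. $\mathcal W$ is closed under restriction to nonempty connected sets.
2. There is a bijection $\pi_0:V(G)\to V(H)$ with $\{v\mapsto\pi_0v\}\in\mathcal W$ for all $v$.
3. If $p\in\mathcal W$ has a domain of size less than $k$ containing $u$, there is a bijection $\pi:N(u)\to N(pu)$ with $p\cup\{v\mapsto\pi v\}\in\mathcal W$ for all $v\in N(u)$.

The support of a fragment of the original graph is the fragment itself.

**Lemma A.9.** *Let a vocabulary be recovered in the graphs or in their subdivisions, and let all fragments have supports of size at most $s$, where $s\geq2$. If $G,H$ have a $2s$-strategy, HLG-WL does not distinguish them. For a vocabulary of connected graphs recovered in the original graphs, a connected $2s$-strategy suffices.*

*Proof.* A partial isomorphism $p$ acts on all nodes of the augmented graph whose support lies in its domain. It preserves their labels and their adjacency. We show by induction on the round that, for $p\in\mathcal W$, each such node $x$ has the same color as $p(x)$.

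Restrict $p$ to the support of $x$. For $j\le s$, extending $j$ times gives a bijection between the injective $j$-tuples of $G$ and $H$, such that each corresponding extension of $p$ lies in $\mathcal W$.

For every tuple, count the neighbors of $x$ that have a given previous color and whose support is the set of entries of the tuple. By induction, corresponding tuples give equal counts for $x$ and $p(x)$. Summing with weight $1/j!$ proves the induction step. The same count over all nodes, starting from the empty map, shows that the histograms agree.

In the connected case, condition 3 handles the edges of the original graph, and condition 1 handles the members of a fragment. Enumerate a fragment $g$ that meets the support of $x$ as follows. Choose its first vertex in that support. List each later vertex together with an earlier vertex adjacent to it.

For each pattern of pointers to earlier vertices, condition 3 gives a bijection between such lists. The number $w(g)\ge1$ of enumerations of $g$ is preserved by the extended partial isomorphism. Summing with weight $1/w(g)$ proves the induction step. For the histograms, choose the first vertex through $\pi_0$. ∎

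**Proof of Theorem 4.4.** A set of at most $K$ atoms and bonds has a support of size at most $2K$. Apply Lemma A.9 with $s=2K$. The bound $K\geq k/4$ follows from the strictness of the WL hierarchy. ∎

**Proof of Theorem 4.6.** Let the vocabulary graphs have at most $s$ nodes, and let $m>s+2$. Take the cycle $C_{2m}$ and two disjoint copies of $C_m$, with equal features. Since 3-WL detects connectivity, it distinguishes them. The following argument applies both to these graphs and to their subdivisions.

Both have the same number of induced copies of each connected graph on at most $s$ nodes. This extends to disconnected graphs $F$ by induction on the number of components. Indeed, the product of the counts of the components of $F$ is a positive multiple of the count of $F$, plus a fixed linear combination of counts of graphs with fewer components and no more nodes.

In each graph, the automorphisms are transitive on atoms and on bonds. By double counting, the number of fragments of a given type through an atom is the same everywhere in both graphs. The same holds for bonds.

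So the partition into atoms, bonds and fragments of each type is stable for FR-WL, with equal class sizes and neighbor counts in the two graphs. For NF-WL, the appended features depend only on whether a node is an atom or a bond. Neither test distinguishes the graphs. ∎

**Proof of Theorem 4.7.** Take non-isomorphic bipartite graphs with an 8-strategy, and pass to their complements. The strategy remains valid.

Each complement is covered by two cliques, so any five of its vertices contain a triangle. All its induced forests and cycles therefore have at most four vertices. Apply Lemma A.9 with $s=4$. ∎

### A.7 The local fragmentation

**Proof of Theorem 5.1.** For bounded degree and fixed $K$, each node lies in a bounded number of fragments, each of bounded size. This gives the size claim.

Put $k=2s$, and suppose that the local test does not distinguish $G$ and $H$. By Lemma A.9, it suffices to construct a connected $k$-strategy.

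The local scheme is closed under nonempty subsets, so Lemma A.1 holds. The remarks after it and Lemmas A.2–A.4 only need supersets that do not enlarge the support, so they hold too. Lemma A.5 holds if the candidates are restricted to *available* vertices $v$, those for which $S_v$ is a fragment.

We will clean up restrictions of a connected domain $U^+$, and extensions by one vertex to a connected domain $U^+$, with $|U^+|\le k$. Start moves are made only from clean pairs. The proofs of Lemmas A.6–A.8 remain valid provided that all grow candidates are available, and that all start candidates in $A$ and $A'$ are available. We check this in both graphs.

Initially all chains meet $U^+$ or its image and have at most $\ell$ vertices. So does every completed new marker. Thus the configurations in Lemma A.8 stay within distance $2\ell$ of $U^+$ or its image. The component of a confined vertex lies within distance $\ell$ of that vertex. An exploration in Lemma A.6, including its last candidates, moves at most $2\ell$ further.

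The only other vertex to control is the temporary response $v'$ to a start candidate $v\in A$ in Lemma A.7(b). If $S$ is empty, the exploration consists of one chain on at most $2\ell$ vertices, and the position of $v'$ is irrelevant.

Otherwise $v$ lies within distance $2\ell+k$ of a marked atom of $S$. This pair of atoms extends, along a shortest path, to a chain with at most $2\ell+k$ bonds, and this chain is a local fragment. Having such an extension is a determined property of the pair. Comparing the pairs in $S_v$ with those in $S$ shows that $v'$ lies within distance $2\ell+k$ of a marked atom of $S'$.

Apart from the case of empty $S$, all required supports therefore lie within distance $5\ell+k$ of a connected set of at most $k$ vertices. Their diameter is at most $10\ell+3k\le K$, as needed.

Let $\mathcal W$ consist of the maps with nonempty connected domains of size at most $k$ that are carried by a clean pair. Lemma A.8 gives condition 1. A start move from the empty pair, followed by Lemma A.8, gives condition 2.

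For condition 3, combine $\alpha$ with the bijection between available start candidates from Lemma A.7(b), and call the result $\pi$. Its domain contains $N(u)$, and its range contains $N(pu)$. Each map $p\cup\{v\mapsto\pi v\}$ is a partial isomorphism, so $\pi$ maps $N(u)$ onto $N(pu)$. For $v\in N(u)$, Lemma A.8 places this map in $\mathcal W$.

Finally, the histogram of HLG-WL with a recovered vocabulary includes the number of fragments of each type. This gives the statement about induced copies. ∎
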